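\documentclass[11pt]{article}
\usepackage{float}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[a4paper]{geometry}
\usepackage{titlesec}
\titleformat{\section}{\normalfont\bfseries\centering}{\thesection.}{0.3em}{}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1:} }
\newcommand{\step}[1]{\par\smallskip\noindent\emph{#1.} }
\newcommand{\done}{\hfill$\square$\par\smallskip}

\begin{document}
\title{\textbf{Collective intelligence under non-additive constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\rule{\linewidth}{0.4pt}

\noindent A panel must estimate several real-valued variables that are tied together by equations. Taking the median on each variable tracks the truth and gives nobody a reason to lie, but the result typically violates the equations. We determine when a large group that may use lotteries can have consistency, sincere reporting and truth-tracking together. We assume smooth, non-degenerate constraints on a bounded convex domain, a truth in its interior, and independent, competent individuals. Their losses add up across variables and grow with distance at rates bounded away from zero and infinity. The three goals are then compatible if and only if the constraints imply no non-trivial equation $\varphi_x(x)+\varphi_y(y)+\dots=0$. If there is none, then for every $\beta<\frac12$ some always consistent rule has error at most $n^{-\beta}$ with probability tending to one as the group size $n$ grows. For large $n$, sincerity is a strict equilibrium of this rule, and the chance that anyone can manipulate any variable is exponentially small in a power of $n$. If there is such an equation, as with $z=xy$, no mechanism with consistent outcomes has strategies that track the truth and form an equilibrium in all large groups drawn from any competent population.

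\noindent\rule{\linewidth}{0.4pt}

\section{Introduction}

Imagine two large panels of experts. The first is asked for next year's productivity $x$, employment $y$ and output $z$, where $z=xy$. The second is asked for a firm's unit cost $x$, sales $y$, fixed cost $w$ and total cost $z$, where $z=xy+w$. Every expert submits figures that satisfy the relevant equation, and on each variable an expert is as likely to be too high as too low. Each panel could publish the median figure for each variable. These medians would be close to the truth, and no expert could pull one of them towards his or her own view by lying. But they would typically miss the equation by a small margin. The panel could repair this by computing $z$ from the other medians. An expert who cares mainly about $z$ would then have a reason to exaggerate $x$. If many do so, the grounds for trusting the medians disappear.

Dietrich and List \cite{DL}, from whom the first example is taken, call these the challenges of inconsistency, manipulation and truth-tracking. They prove that, in problems like these, no deterministic rule with certain symmetry properties is consistent and non-manipulable at every profile of judgments. They also point out that the median becomes consistent in the limit if individuals are competent. Their notion of competence, however, requires individuals to hit the true value exactly with positive probability. This leaves open whether a large group with ordinary, continuously distributed errors can meet all three challenges.

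We answer this question for smooth, bounded and non-degenerate constraints, allowing the group to use lotteries. The second panel can meet all three challenges, and the first cannot. The difference is that the first constraint can be rewritten as
\[
\log x+\log y-\log z=0,
\]
with one term for each variable. We call constraints that imply such an equation \emph{additive}. Table 1 gives further examples.

\begin{table}[H]
\caption{Additive and non-additive constraints}
\centering
\begin{tabular}{|l|l|}
\hline
Additive (impossibility) & Non-additive (possibility)\\
\hline\hline
$z=x+y$ \ (accounting identity) & $z=xy+w$ \ (total cost)\\
$z=xy$ \ (output) & $z=xy+x^2$ \ (stopping distance)\\
$p+q+r=1$ \ (exhaustive events) & $z=pq+(1-p)r$ \ (total probability)\\
\hline
\end{tabular}
\end{table}

For non-additive constraints, we construct a lottery over consistent outcomes that, viewed one variable at a time, looks like the median plus a little noise, except for a small chance of a random draw. The inconsistency of the medians is absorbed entirely by the \emph{dependence} between the noise terms. Individuals whose losses add up across variables do not care about this dependence, so the median's incentives survive (Theorems 1 and 2). For additive constraints, we show that no mechanism can achieve the same for all competent populations, even if it may ask individuals about their preferences (Theorem 3). Together, these results give an exact characterization (Theorem 4).

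Several lines of earlier work are relevant. Inconsistent quantitative judgments were studied in \cite{CR}; see \cite{HK} for a recent discussion in forecasting. The incentives of the median are classical \cite{Moulin}, as are the severe limits on non-manipulability at all profiles, under constraints \cite{BMN,BMS,NP} or with lotteries \cite{Gibbard}. Like Azevedo and Budish \cite{AB}, we evaluate incentives against independently drawn reports. They ask that gains from lying tend to zero, whereas we ask for an exact equilibrium. Unlike the mechanisms for expert panels in \cite{GMP}, ours use no knowledge of how judgments are distributed. We borrow from \cite{NST} the device of mixing in a strictly truthful rule with small probability. Additive equations are the \emph{abelian relations} of web geometry \cite{BB,PP}. In the functional-equations literature, additive structure is what \emph{permits} consistent variable-by-variable aggregation, by averaging on suitable scales \cite{AM}; here its role is reversed. Finally, Theorem 1 concerns distributions with given marginals and support \cite{Strassen,WW}. Its closest relative known to us is a result on Cauchy variables \cite{PRWW}, to which we return at the end. All proofs are in the appendices.

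\section{The real-valued case}

We use the framework of \cite{DL}. There is a set $X$ of $m\geq3$ variables. An \emph{evaluation} is a vector $J\in\R^X$, and $\cJ$ is the set of \emph{consistent} evaluations. We write $\|J\|=\max_x|J(x)|$. The following is assumed throughout.

\head{Regularity} $\cJ=f(Q)$, where $Q\subseteq\R^d$ is compact and convex with non-empty interior $U$, and $f=(f_x)_{x\in X}$ is smooth ($C^\infty$) on a neighbourhood of $Q$. At each point of $Q$, any two of the gradients $\nabla f_x$ are linearly independent.\smallskip

One may think of $Q$ as the range of some basic variables from which the others are computed. There may be any number of equations. The condition on gradients says that, even to first order, no variable merely duplicates another. The examples in Table 1 are regular if the basic variables range over closed bounded intervals of positive numbers, with probabilities kept below 1.

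\head{Additivity} There are continuous functions $\varphi_x:f_x(Q)\to\R$, not all constant, such that $\sum_{x\in X}\varphi_x(J(x))=0$ for every $J\in\cJ$.\smallskip

We call such a family $(\varphi_x)$ an \emph{additive relation}. Whether one exists does not depend on the scales on which the variables are measured. It can often be decided by differentiating, since the $\varphi_x$ are automatically smooth (Lemma 1). For $z=xy+w$, differentiating a relation with respect to $x$ and $w$ gives $\varphi_z''=0$. Differentiating with respect to $x$ and $y$ then gives $\varphi_z'=0$, so every term is constant. The same argument handles $z=pq+(1-p)r$. A constraint $z=h(x,y)$ can be additive only if $h$ satisfies the classical equation $\partial_x\partial_y\log|\partial_xh/\partial_yh|=0$ everywhere, which $xy+x^2$ does not.\footnote{A relation gives $\varphi_x'=-\varphi_z'\,\partial_xh$ and $\varphi_y'=-\varphi_z'\,\partial_yh$. If $\varphi_z'$ vanished at one interior point, all three derivatives would vanish there, and hence everywhere by the differential inequality in the proof of Lemma 1. So $\log|\partial_xh/\partial_yh|=\log|\varphi_x'(x)|-\log|\varphi_y'(y)|$.} Additivity is thus a special property, although many familiar constraints have it.

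An \emph{aggregation rule} $F$ assigns, in a measurable way, a lottery over $\cJ$ to each profile $\langle J_1,\dots,J_n\rangle\in\cJ^n$ of any length $n$. Universality and collective rationality are therefore built in: every profile is admitted, and every realized outcome is consistent. The rule is \emph{anonymous} if the order of the individuals does not matter.

All probabilities are conditional on the situation, which fixes the true evaluation $S$. We assume that $S\in f(U)$ and that the individual evaluations $\mathbf J_1,\mathbf J_2,\dots$ are independent random elements of $\cJ$.

\head{Competence} There is a constant $c>0$ such that, for all individuals $i$, all $x\in X$ and all $0<r\leq c$,
\[
P\big(\mathbf J_i(x)\leq S(x)+r\big)\geq\tfrac12+cr
\quad\text{and}\quad
P\big(\mathbf J_i(x)\geq S(x)-r\big)\geq\tfrac12+cr .
\]

This holds if errors have median zero and densities bounded below near zero. It also holds under the assumptions of the jury theorem in \cite[Theorem 4]{DL}. It places no restriction on how an individual's errors on different variables depend on each other.

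\head{Truth-tracking} The collective evaluation converges to $S$ in probability as $n\to\infty$.

\section{The challenge of inconsistency}

Let $M\in\R^X$ be the vector of medians, using the lower median when $n$ is even. With competent individuals, $M$ lies within about $n^{-1/2}$ of $\cJ$. If we simply move it onto $\cJ$, the outcome for one variable comes to depend on the reports about the others. Our first theorem shows that a lottery can avoid this.

Fix an exponent $\beta\in(\frac13,\frac12)$, and put $\tau=\frac13(\frac12-\beta)$ and $\eta_n=n^{-1/2+\tau}$.

\head{Theorem 1} Suppose the problem is regular and non-additive. There are a number $\alpha\in(0,1)$ and random variables $\zeta_n$, with symmetric unimodal densities and $|\zeta_n|\leq\frac12n^{-\beta}$, for which the following holds. For each compact $B\subset U$ there is a lottery $\rho$ over $\cJ$ such that, for all large $n$ and every $M\in\R^X$ within distance $\eta_n$ of $f(B)$, some lottery $G_n(M)$ over $\cJ$ gives each variable $x$ the distribution
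\begin{equation}\label{marg}
(1-\varepsilon_n)\,\mathrm{Law}\big(M(x)+\zeta_n\big)+\varepsilon_n\,\rho_x .
\end{equation}
Here $\varepsilon_n=n^{-\alpha\tau/2}$, and $\rho_x$ is the distribution of $x$ under $\rho$. The lottery $G_n(M)$ can be chosen measurably in $M$.\smallskip

The distribution (\ref{marg}) depends on $M$ only through $M(x)$. It carries no trace of the other medians, or of the amount by which $M$ violates the constraints. Yet every outcome of the lottery satisfies those constraints exactly.

For $z=x+y$ this could not be done. Expected values would have to obey the same equation, and so $M(z)-M(x)-M(y)$ could not vary. The theorem says that obstructions of this kind are the only ones. The proof first finds a consistent lottery near $M$ whose marginal distributions are almost right. It then supplies the missing probability one variable at a time, spreading it thinly over the values of the other variables. What remains is a small, smooth error. Non-additivity is what allows this error to be cancelled inside the background lottery $\rho$.

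\section{The challenges of manipulation and truth-tracking}

For lotteries, we define manipulation in terms of distance. Individual $i$ \emph{can manipulate} variable $x$ at a profile if, for some $r\geq0$, an insincere report would raise the probability that the collective value of $x$ lies within $r$ of $J_i(x)$. The individual is allowed to know everyone else's report and to disregard all other variables. The rule is \emph{manipulable} at a profile if someone can manipulate some variable there.

To speak of equilibrium we also need preferences. An individual with evaluation $J_i$ suffers the loss
\[
\sum_{x\in X}\ell_x\big(|J(x)-J_i(x)|\big)
\]
when the outcome is $J$. We call the losses \emph{$K$-regular} if each $\ell_x$ vanishes at 0 and has all its slopes (difference quotients) between $1/K$ and 1. For large $K$, an individual may thus care far more about one variable than about another. Losses may differ between individuals and are unknown to the rule.

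\head{Sincere equilibrium} If the others report sincerely, each individual minimizes expected loss by reporting sincerely too. The equilibrium is \emph{strict} if every other report does worse.\smallskip

Theorem 1 suggests the following \emph{coupled median rule}, whose details are given in Appendix C.
\begin{enumerate}
\item Compute the vector of medians $M$.
\item If $M$ is very nearly consistent, use the lottery $G_n(M)$ with probability $1-\varepsilon_n$. Let this probability fall continuously to zero as $M$ becomes less consistent.
\item With the remaining probability, adopt the report of a randomly chosen individual.
\end{enumerate}

\head{Theorem 2} For any regular, non-additive problem and any $\beta\in(\frac13,\frac12)$, there are an anonymous rule and a number $\gamma>0$ with the following properties. If individuals are independent and competent and $S\in f(U)$, then for all sufficiently large $n$:
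\begin{itemize}
\item[(a)] with probability at least $1-n^{-\gamma}$, every variable is evaluated within $n^{-\beta}$ of its true value;
\item[(b)] the probability of a profile at which the rule is manipulable is at most $\exp(-n^{\gamma})$;
\item[(c)] sincere reporting is a strict equilibrium, for all $K$-regular losses with $K\leq\exp(n^{\gamma})$.
\end{itemize}

The precision in (a) can be brought arbitrarily close, in its exponent, to the median's $n^{-1/2}$. Individuals need not be identically distributed. How large $n$ must be depends on the situation only through the competence constant $c$ and a compact set $B\subset U$ with $S\in f(B)$. Since (c) holds situation by situation, it also holds for individuals who are uncertain about the situation, whatever their beliefs within these bounds.

Dietrich and List define manipulation by direction rather than distance. At the profiles in (b), their notion is respected up to the width of the noise: individual $i$ cannot raise the probability that $x$ exceeds any level below $J_i(x)-n^{-\beta}$, nor the probability that it falls short of any level above $J_i(x)+n^{-\beta}$. Their impossibility theorem is not contradicted, since our rule is random and may be manipulable at profiles whose medians are far from consistent. Competent groups almost never produce such profiles.

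\section{The obstacle of additivity}

Might some quite different procedure work for additive constraints? To exclude this, we allow much more than aggregation rules. An individual's \emph{type} consists of an evaluation and a list of loss functions. A \emph{population} consists of a truth $S\in f(U)$ and a distribution from which types are drawn independently. It is \emph{competent} if the resulting evaluations are, and \emph{$K$-regular} if all its losses are.

An \emph{extended rule} assigns a lottery over $\cJ$ to each profile of reported types. It need not be anonymous, continuous or monotonic. Any mechanism with consistent outcomes, however many rounds of communication it involves, yields an extended rule once we fix strategies that depend on an individual's type but not on the population. If the strategies form an equilibrium, no type gains by imitating another.

\head{Theorem 3} For any regular, additive problem, there are constants $K$ and $\kappa>0$ with the following property. Suppose an extended rule tracks the truth in every competent $K$-regular population. Then, in one such population, there is a type of positive probability such that, for infinitely many $n$, some individual of this type can lower his or her expected loss by more than $\kappa/n$ by misreporting.\smallskip

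A gain of order $1/n$ is comparable to an individual's entire expected influence on a median or an average. The incentive to lie therefore does not become negligible relative to what the individual can affect.

The idea of the proof is this. Let a few individuals move from below the truth to above it on $x$, without changing sides on any other variable. If people who care mainly about $y$ are to stay honest, such a move can have almost no effect on the expected value of $\varphi_y(y)$. This holds for every $y\neq x$. By the additive relation, the move then has almost no effect on the expected value of $\varphi_x(x)$ either. But a change in the truth can be composed of just such moves, and so the rule fails to follow it.

We can now state the characterization.

\head{Theorem 4} For any regular problem, the following are equivalent:
\begin{itemize}
\item[(i)] The problem is non-additive.
\item[(ii)] Some rule, in every competent population, tracks the truth and is manipulable with probability $o(1/n)$.
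\item[(iii)] Some rule, for every $K$ and in every competent $K$-regular population, tracks the truth and has a sincere equilibrium for all large $n$.
\item[(iv)] Some extended rule does what is required in (iii).
\end{itemize}

There is thus a wide gap between the two cases. Among truth-tracking rules, the probability of manipulability can either be made exponentially small in a power of $n$, or it cannot even be made $o(1/n)$ in all competent populations.

\section{Concluding remarks}

For regular problems, whether a large competent group can be consistent, sincere and accurate at once depends on a single property of its constraints. This bears on the design of agendas. A panel estimating $x$, $y$, $w$ and $z=xy+w$ can meet all three challenges. If the variable cost $v=xy$ is added as a further issue about which members care, it no longer can, since then $z=v+w$.

Some of our assumptions are essential. Theorem 3 needs individuals who differ in what they care about. If everyone's loss is the unweighted sum of distances, there are well-behaved truthful rules for dividing a budget, which is an additive problem \cite{FPPV}. Boundedness matters too. Three standard Cauchy variables can be coupled so that their sum is any given constant of absolute value at most $3\log2/\pi$ \cite[Theorem 4.2]{PRWW}. For $z=x+y$ on the whole plane, Cauchy noise of scale $\sigma$ can therefore absorb any discrepancy between the medians up to $3\sigma\log2/\pi$. Expected values pose no obstacle there because they do not exist.

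Other questions remain open. Theorem 2 is an existence result for large groups: our exponent $\gamma$ may be small, and we give no practical bound on $n$. We do not know the best possible rates, or how much deterministic rules can achieve. The populations used for Theorem 3 contain some types of positive probability, with evaluations away from the truth, and we have not shown that atomless populations would suffice.

\appendix

\section{Additive relations and marginal distributions}

Let $I_x=f_x(U)$, an open interval with closure $f_x(Q)$. The \emph{$x$-marginal} of a signed measure on $U$ is its image under $f_x$. We identify measures with their densities, and write $C_c$ for continuous functions of compact support. The maps $f_x$ and $(f_x,f_y)$, for $x\neq y$, are submersions. By local coordinates and a partition of unity, they send continuous (or smooth) compactly supported densities to densities of the same kind. For $w\in C_c(U)$, let $T_xw\in C_c(I_x)$ be its $x$-marginal.

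\step{Lifting} Let $O\subseteq U$ be open and $C_x\subset f_x(O)$ compact. Choose a smooth $b\geq0$ with compact support in $O$ that is positive somewhere on each level set $\{f_x=s\}$ with $s\in C_x$. Then $T_xb>0$ near $C_x$. Multiplying $b$ by a suitable smooth function of $f_x$ gives a smooth $\psi_x\geq0$, compactly supported in $O$, with $T_x\psi_x=1$ on $C_x$. Let $\psi_{xy}$ be the image of $\psi_x$ under $(f_x,f_y)$; it is smooth with compact support in $I_x\times I_y$. If $g$ is integrable and supported in $C_x$, its \emph{lift} $(g\circ f_x)\psi_x$ has
\begin{equation}\label{lift}
x\text{-marginal } g,\qquad y\text{-marginal } \int g(s)\,\psi_{xy}(s,\cdot)\,ds\quad(y\neq x).
\end{equation}

The first lemma combines two classical devices: smoothing a functional equation by integration, and Abel's method of elimination (see \cite{PP}).

\head{Lemma 1} Let $\lambda_x$ be signed Radon measures on the intervals $I_x$ with $\sum_x\int T_xw\,d\lambda_x=0$ for all $w\in C_c(U)$. Then they have densities $\varphi_x$ that are smooth and Lipschitz on $I_x$, and $\sum_x\varphi_x\circ f_x=0$ on $U$. In particular, the functions in any additive relation are smooth and Lipschitz on the intervals $I_x$.

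\step{Proof} Apply the hypothesis to the lift of a continuous $g$ supported in a compact interval $C_x\subset I_x$. By (\ref{lift}),
\[
\int g\,d\lambda_x=-\int g(s)\sum_{y\neq x}\Big(\int\psi_{xy}(s,t)\,\lambda_y(dt)\Big)ds .
\]
So $\lambda_x$ has a smooth density $\varphi_x$ on $I_x$. The hypothesis now says that $\int w\sum_x\varphi_x\circ f_x=0$ for all $w$, whence $\sum_x\varphi_x\circ f_x=0$.

For $y\neq x$, regularity gives a smooth vector field $Y_{xy}$ near $Q$ with $Y_{xy}f_x=1$ and $Y_{xy}f_y=0$. Fix $x$ and apply these $m-1$ fields in succession to the equation. The term $\varphi_x\circ f_x$ becomes $\varphi_x^{(m-1)}\circ f_x$. For $y\neq x$, the coefficient of $\varphi_y^{(m-1)}\circ f_y$ is $\prod_{z\neq x}Y_{xz}f_y=0$. Hence $\varphi_x^{(m-1)}\circ f_x$ is a linear combination, with bounded coefficients, of the entries of
\[
V=\big(\varphi_y^{(j)}\circ f_y\big)_{y\in X,\ 1\leq j\leq m-2}.
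\]
It follows that $|\nabla V|\leq C|V|$ on $U$ for some constant $C$. As $U$ is bounded and convex, Gr\"onwall's inequality along line segments shows that $V$ is bounded. So each $\varphi_y'$ is bounded. For the last claim, take $\lambda_x=\varphi_x(s)\,ds$.\done

\head{Lemma 2} Suppose the problem is non-additive, and let $C_x\subset I_x$ be compact sets. There are a compact set $\Omega\subset U$ of positive volume and a constant $C$ such that the following holds. If $g_x$ $(x\in X)$ are continuous functions supported in the sets $C_x$, all with the same integral, then they are the marginals of a measurable function $w$ supported in $\Omega$ with $|w|\leq C\max_x\sup|g_x|$.

\step{Proof} Let $E=\prod_xC_c(I_x)$, and let $R\subseteq E$ be the subspace of all tuples $(T_xw)_x$ with $w\in C_c(U)$.

\step{Step 1: a local statement} Fix $u\in U$. For small $r>0$, let $H_x\subset I_x$ be the closed interval with centre $f_x(u)$ and radius $r|\nabla f_x(u)|$. Let $O_x$ be the open set of points of $U$ at which $f_y$ lies in the interior of $H_y$ for all $y\neq x$. We claim that $H_x\subset f_x(O_x)$ if $r$ is small.

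No two gradients at $u$ are parallel, so we can choose $a>1$ such that $a|\cos\vartheta|<1$ for every angle $\vartheta$ between two of them. Consider the segment through $u$ in the direction of $\nabla f_x(u)$, extending a distance $ar$ each way. For small $r$, the values of $f_x$ on it cover $H_x$. For $y\neq x$, the values of $f_y$ on it differ from $f_y(u)$ by at most $ar|\cos\vartheta||\nabla f_y(u)|+O(r^2)<r|\nabla f_y(u)|$. This proves the claim.

Let $E_u\subset E$ be the Banach space of tuples $g$ with $g_x$ supported in $H_x$, under the supremum norm. Lift each $g_x$ using $O_x$, add the lifts, and take marginals. By (\ref{lift}) the result is $g+Ag$, where $A$ maps $E_u$ into itself and is given by smooth kernels. So $A$ is compact by the Arzel\`a--Ascoli theorem. By Riesz's theorem on compact operators, the range of $g\mapsto g+Ag$ is closed and has finite codimension in $E_u$. This range is contained in $R$.

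\step{Step 2: every $g\in E$ with equal integrals lies in $R$} Let $\lambda$ be any linear functional on $E$ that vanishes on $R$; no continuity is assumed. By Step 1, $\lambda$ is continuous on each $E_u$. The interiors of the intervals $H_x$ cover $I_x$ as $u$ varies. By a partition of unity, $\lambda$ is therefore given by Radon measures $\lambda_x$ on the intervals $I_x$. By Lemma 1, their densities extend continuously to $f_x(Q)$ and satisfy $\sum_x\varphi_x\circ f_x=0$ on $Q$. By non-additivity they are constants, with sum zero. Hence $\lambda(g)=0$ whenever the $g_x$ have equal integrals. Since $\lambda$ was arbitrary, each such $g$ lies in $R$.

\step{Step 3: the bound} Let $E_0$ be the Banach space of tuples described in the lemma. Let $\Omega_1\subset\Omega_2\subset\dots$ be compact subsets of $U$ of positive volume whose interiors cover $U$. Let $R_j$ consist of those $g\in E_0$ that are the marginals of some measurable $w$ supported in $\Omega_j$ with $|w|\leq j$. Each $R_j$ is convex and symmetric. It is also closed, by weak-$*$ compactness of balls in $L^\infty(\Omega_j)$. By Step 2 these sets cover $E_0$. By Baire's theorem one of them has an interior point, and so contains a ball around 0. Rescaling gives the claim.\done

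\section{Proof of Theorem 1}

Write $\delta=\frac12n^{-\beta}$, $\sigma=n^{-\beta-\tau}$, $\eta=\eta_n=n^{-\beta-2\tau}$ and $\varepsilon=\varepsilon_n$. Since $\beta>2\tau$,
\begin{equation}\label{scales}
\delta,\quad\sigma/\delta,\quad\eta/\sigma,\quad\delta^2/\sigma\quad\text{are all }O(n^{-\tau}).
\end{equation}
Constants may depend on the problem, on $\beta$ and on $B$, but not on $n$ or $M$.

\step{Step 1: the noise} For $u\in Q$ and $x\in X$, choose a unit vector $v_x$ orthogonal to $\nabla f_x(u)$ and to none of the other gradients at $u$. By compactness, the numbers $|\nabla f_y(u)\cdot v_x|$ with $y\neq x$ can be kept between two positive constants independent of $u$. As $\alpha\to0$, the matrix $(|\nabla f_y(u)\cdot v_x|^\alpha)_{y,x}$ then converges, uniformly in $u$, to the matrix with zeros on the diagonal and ones elsewhere. That matrix is invertible and maps the constant vector $1/(m-1)$ to the constant vector 1. So, for a fixed small $\alpha\in(0,1)$, there are weights $p_x\in[1/m,1]$ with $\sum_xp_x|\nabla f_y(u)\cdot v_x|^\alpha=1$ for all $y$. Replacing $v_x$ by $p_x^{1/\alpha}v_x$, we have
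\begin{equation}\label{stable}
\sum_x|\nabla f_y(u)\cdot v_x|^\alpha=1\qquad\text{for every }y\in X.
\end{equation}

Let $Z$ have the symmetric stable distribution with characteristic function $\exp(-|s|^\alpha)$. We use the following standard facts (see, e.g., \cite{Feller}). Its density $p$ is smooth and bounded. It is a scale mixture of centred normal densities, and hence symmetric and unimodal. Also $P(|Z|>r)=O(r^{-\alpha})$. Let $\zeta_n$ be distributed as $\sigma Z$ conditional on $|\sigma Z|\leq\delta$, and let $\nu_y$ be the distribution of $M(y)+\zeta_n$.

\step{Step 2: almost correct marginals} Choose $u\in B$ with $\|M-f(u)\|\leq\eta$. Take independent copies $Z_x$ of $Z$ and put $\xi=\sigma\sum_xZ_xv_x$. By (\ref{stable}), each $\nabla f_y(u)\cdot\xi$ is distributed as $\sigma Z$. Let $\pi^0$ be the distribution of $u+\xi$ restricted to the event that $|Z_x|\leq\delta/\sigma$ for all $x$. On this event $|\xi|=O(\delta)$. So for large $n$, $\pi^0$ is a measure on $U$, of mass $1-O(n^{-\alpha\tau})$.

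We claim that its $y$-marginal $\pi^0_y$ is within $O(n^{-\alpha\tau})$ of $\nu_y$ in total variation. Fix $x\neq y$, and condition on values in $[-\delta/\sigma,\delta/\sigma]$ for all the copies other than $Z_x$. As a function of $z=Z_x$, the quantity $A(z)=M(y)+\nabla f_y(u)\cdot\xi$ is affine, and its slope is at least a constant times $\sigma$ in absolute value. For $|z|\leq\delta/\sigma$ define $H(z)$ by $f_y(u+\xi)=A(H(z))$. Taylor's theorem gives
\[
|H(z)-z|\leq e,\quad\text{where } e=O\big((\delta^2+\eta)/\sigma\big),\qquad\text{and}\qquad|H'(z)-1|=O(\delta).
\]
So $H$ is increasing. The image under $H$ of the restriction of $p$ to $[-\delta/\sigma,\delta/\sigma]$ therefore has a density, whose $L^1$-distance from $p$ is at most
\[
\int_{|z|\leq\delta/\sigma}\big|p(z)-p(H(z))H'(z)\big|\,dz+P\big(|Z|>\delta/\sigma-e\big).
\]
Since $|p(z)-p(H(z))|\leq\int_{z-e}^{z+e}|p'|$ and $\int|p'|=2p(0)$, the integral is $O(e+\delta)$. By (\ref{scales}) the whole expression is $O(n^{-\alpha\tau})$. Now apply $A$ and average over the conditioning, noting that the excluded values have probability $O(n^{-\alpha\tau})$. This shows that $\pi^0_y$ is within $O(n^{-\alpha\tau})$ of the distribution of $M(y)+\sigma Z$. So is $\nu_y$, and the claim follows.

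\step{Step 3: removing the excess} Multiply $\pi^0$ by the function $\prod_y\min\{1,\nu_y/\pi^0_y\}\circ f_y$, where the ratios are ratios of densities. The resulting measure $\pi^1$ has marginals $\pi^1_y\leq\nu_y$. The mass lost is at most $\sum_y\int(\pi^0_y-\nu_y)^+=O(n^{-\alpha\tau})$. The remainders $r_y=\nu_y-\pi^1_y$ are thus non-negative and all have the same mass $b=1-\pi^1(U)=O(n^{-\alpha\tau})$.

\step{Step 4: exact marginals} For large $n$, $r_x$ is supported in a fixed compact neighbourhood of $f_x(B)$ in $I_x$. Let $\pi^2\geq0$ be the sum of the lifts of the $r_x$, taken with fixed functions $\psi_x$. By (\ref{lift}), the $y$-marginal of $\pi^1+\pi^2$ is $\nu_y+g_y$, where
\[
g_y=\sum_{x\neq y}\int r_x(s)\,\psi_{xy}(s,\cdot)\,ds .
\]
The $g_y$ are continuous, supported in fixed compact sets and bounded by $O(b)$. Each has integral $(m-1)b$. By Lemma 2 they are the marginals of a function $w=O(n^{-\alpha\tau})$ supported in a fixed compact set $\Omega$. Let $\upsilon$ be the uniform distribution on $\Omega$, and put
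\[
\pi=(1-\varepsilon)(\pi^1+\pi^2-w)+\varepsilon\upsilon .
\]
As $\varepsilon=n^{-\alpha\tau/2}$, we have $\varepsilon\upsilon\geq|w|$ for large $n$, so $\pi\geq0$. Its $y$-marginal is $(1-\varepsilon)\nu_y+\varepsilon\upsilon_y$, so it has mass one. Let $G_n(M)$ and $\rho$ be the images of $\pi$ and $\upsilon$ under $f$.

Finally, the pairs consisting of an admissible $M$ and a lottery over $\cJ$ with marginals (\ref{marg}) form a compact set, in the topology of weak convergence. The Kuratowski--Ryll-Nardzewski selection theorem therefore gives a Borel choice of $G_n$.\done

\section{Proof of Theorem 2}

\step{The rule} Take compact sets $B_1\subset B_2\subset\dots$ in $U$ whose interiors cover $U$. Choose $n_1<n_2<\dots$ such that Theorem 1 applies to $B_j$ for all $n\geq n_j$. For $n_j\leq n<n_{j+1}$, use the lotteries $G_n$ and $\rho$ belonging to $B_j$. Let $\Delta(M)$ be the distance from $M$ to $f(B_j)$, and put
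\[
\lambda(M)=(1-\varepsilon)\min\big\{1,\ \max\{0,\ 2-2\Delta(M)/\eta\}\big\}.
\]
With probability $\lambda(M)$ the rule uses $G_n(M)$. Otherwise, and always when $n<n_1$, it adopts the report of a uniformly chosen individual. This rule is anonymous. Put $\gamma=\alpha\tau/3$.

\step{A likely event} Let $\mathcal G_i$ be the event that, for every $x$, more than $n/2$ of the individuals other than $i$ report at most $S(x)+\eta/2$, and more than $n/2$ of them report at least $S(x)-\eta/2$. For large $n$, competence implies that each of these counts has mean at least $(n-1)(1+c\eta)/2\geq n/2+cn\eta/4$. Since $n\eta^2=n^{2\tau}$, Hoeffding's inequality gives
\begin{equation}\label{tail}
P(\text{not }\mathcal G_i)\leq2m\exp\big(-c^2n^{2\tau}/8\big).
\end{equation}
On $\mathcal G_i$ we have $\|M-S\|\leq\eta/2$ whatever $i$ reports. For large $n$ we also have $S\in f(B_j)$, and then $\lambda(M)=1-\varepsilon$ whatever $i$ reports.

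\step{Part (a)} On $\mathcal G_1$, by (\ref{marg}), every variable lies within $\delta+\eta/2\leq n^{-\beta}$ of the truth, except with probability at most $(m+1)\varepsilon$. Together with (\ref{tail}), this gives (a).

\step{Part (b)} On $\mathcal G_i$, the collective value of $x$ is a mixture, with fixed weights, of three things: $M(x)+\zeta_n$, a draw from $\rho_x$, and a random individual's report. No misreport by $i$ brings the median $M(x)$ closer to $J_i(x)$. As $\zeta_n$ is symmetric and unimodal, $P(|M(x)+\zeta_n-J_i(x)|\leq r)$ is a non-increasing function of $|M(x)-J_i(x)|$. So a misreport cannot improve the first component. It does not affect the second, and sincerity is best for the third. Hence nobody can manipulate on $\bigcap_i\mathcal G_i$. Now (b) follows from (\ref{tail}), since $\gamma<2\tau$.

The directional statement after Theorem 2 follows in the same way. If $M(x)<J_i(x)$, then $i$ cannot raise $M(x)$. If $M(x)\geq J_i(x)$, then $M(x)+\zeta_n$ already exceeds every level below $J_i(x)-n^{-\beta}$. The other direction is symmetric.

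\step{Part (c)} Suppose $i$ reports $J'\neq J_i$. On $\mathcal G_i$, by the argument for (b), the first two components do not improve. With probability $\varepsilon/n$, the report $J'$ itself is adopted. So $i$'s expected loss rises by at least $\varepsilon\|J'-J_i\|/(Kn)$.

For arbitrary reports of the others, $i$'s expected loss is $\lambda(M)L_1(M)+(1-\lambda(M))L_2$. Here $L_1(M)$ is the expected loss computed from the distributions (\ref{marg}), an expression that makes sense for every $M$, and $L_2$ is $i$'s average loss from the $n$ reports. Both are bounded by a constant, and both are $m$-Lipschitz in $i$'s report, because $M$ is 1-Lipschitz in it. The function $\lambda$ is $(2/\eta)$-Lipschitz. So the misreport never gains more than $C\|J'-J_i\|/\eta$, where $C$ depends only on the problem. The event $\mathcal G_i$ is independent of $i$'s own evaluation. Overall, the misreport raises expected loss by at least
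\[
\|J'-J_i\|\Big(\frac{\varepsilon}{Kn}\,P(\mathcal G_i)-\frac C\eta\,P(\text{not }\mathcal G_i)\Big).
\]
By (\ref{tail}), this is positive for large $n$, uniformly in $K\leq\exp(n^\gamma)$.\done

\section{Proofs of Theorems 3 and 4}

Call $g:[0,\infty)\to\R$ \emph{standard} if $g(0)=0$ and all its slopes lie in $[\frac12,1]$.

\head{Lemma 3} Let $a<a'$. Any Lipschitz function $h$ on a bounded interval is a constant plus a finite linear combination of functions $g(|\cdot-a|)$ and $g(|\cdot-a'|)$, with each $g$ standard.

\step{Proof} Extend $h$ to a Lipschitz function on $\R$, and let $\Delta=a'-a$. For $0\leq r\leq\Delta$ put $h_1(r)=h(a+r)$ and $h_2(r)=0$. For $r>0$ define recursively
\[
h_1(\Delta+r)=h(a'+r)-h_2(r),\qquad h_2(\Delta+r)=h(a-r)-h_1(r).
\]
The pieces join continuously, so $h_1$ and $h_2$ are Lipschitz on bounded sets. By construction, $h(s)=h_1(|s-a|)+h_2(|s-a'|)$. Make $h_1$ and $h_2$ constant beyond the bounded range that is needed. For large $L$, both $g_0(r)=\frac34r$ and $g_j=g_0+(h_j-h_j(0))/L$ are standard, and $h_j=h_j(0)+L(g_j-g_0)$.\done

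\head{Proof of Theorem 3} Let $(\varphi_x)$ be an additive relation. By Lemma 1, there are a variable $y_0$ and a point of $U$, which we take as the origin, with $\varphi_{y_0}'(f_{y_0}(0))\neq0$. All gradients below are taken at the origin. We will choose $K\geq2$ and $\kappa\leq1$ at the end. Constants $C$ do not depend on $K$, $\kappa$, $n$ or the rule.

\step{Step 1: anchors} For each ordered pair $x\neq y$ and each $j\in\{1,-1\}$, we construct two consistent evaluations $A^+_{xyj}$ and $A^-_{xyj}$, called \emph{anchors}, such that:
\begin{itemize}
\item they have the same value on $y$;
\item on $x$, $A^+_{xyj}$ lies strictly above $f_x(0)$ and $A^-_{xyj}$ strictly below;
\item on each $z\neq x$, both lie strictly on the same side of $f_z(0)$, and this side is opposite for $j=1$ and $j=-1$.
\end{itemize}
Choose a vector $w$ orthogonal to $\nabla f_x$ and to no other gradient. Choose $b$ with $\nabla f_y\cdot b=0$ and $\nabla f_x\cdot b>0$, so short that $|\nabla f_z\cdot b|<|\nabla f_z\cdot w|$ for all $z\neq x$. For small $r>0$, the evaluations $f(r(jw\pm b))$ have the last two properties, with margins of order $r$. Their values on $y$ differ by $O(r^2)$. Moving one of the two points by $O(r^2)$ along $\nabla f_y$ secures the first property too.

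\step{Step 2: a curve of truths} Choose a short vector $v$ orthogonal to none of the gradients, and put $S_s=f(sv)$ for $s\in[-1,1]$. If $v$ is short enough, then $S_s\in f(U)$ and:
\begin{itemize}
\item each $S_s(x)$ has a non-vanishing derivative in $s$, whose sign we call $\omega_x$;
\item no anchor's value on any $x$ lies in the range of $S_s(x)$;
\item $\varphi_{y_0}(S_s(y_0))$ has a derivative of constant sign and of absolute value at least some $c_0>0$.
\end{itemize}

\step{Step 3: tests and types} The \emph{tests for $y$} are the following finitely many functions of the outcome $J$: the function $\varphi_y(J(y))$, and the functions $|J(y)-A(y)|$ for all anchors $A$. For $x\neq y$, $j=\pm1$ and standard $g$, write $k=(x,y,j,g)$ and
\[
\Gamma_k(J)=g\big(|J(y)-A^\pm_{xyj}(y)|\big).
\]
The centres for $j=1$ and $j=-1$ are different. By Lemma 3, we can therefore restrict $g$ to a finite set such that, for all $x\neq y$, every test for $y$ is a constant plus a linear combination of the functions $\Gamma_{(x,y,j,g)}$. Let $\mathcal K$ be the resulting finite set of indices $k$, and write $x(k)$ for the first entry of $k$.

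For $k=(x,y,j,g)$, let the type $t_k^\pm$ have evaluation $A^\pm_{xyj}$ and losses $\ell_y=g$ and $\ell_z(r)=r/K$ for $z\neq y$. Its loss at the outcome $J$ is
\begin{equation}\label{loss}
L_k^\pm(J)=\Gamma_k(J)+\frac1K\sum_{z\neq y}|J(z)-A^\pm_{xyj}(z)| .
\end{equation}

\step{Step 4: populations} Let $q=1/(4|\mathcal K|)$. For $\theta\in(-q,q)^{\mathcal K}$, draw a type as follows. With probability $\frac12$, the evaluation is $S_s$ with $s$ uniform on $[-1,1]$, and every loss function is $\ell_x(r)=r$. With probability $q\pm\theta_k$, the type is $t_k^\pm$. (If some of these types coincide, their probabilities are added.)

Put $\Theta_x=\sum_{k:\,x(k)=x}\theta_k$. At $\theta=0$, exactly half of the anchors' probability lies above the curve on each variable, by Step 1. Changing $\theta_k$ moves probability across the curve on $x(k)$ and on no other variable. Hence
\[
P\big(\mathbf J_i(x)>S_s(x)\big)=\tfrac12-\tfrac14\omega_xs+\Theta_x .
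\]
Let $W\subseteq\R^{\mathcal K}$ be the linear subspace on which $4\omega_x\Theta_x$ is the same for all $x$, and call this common value $s(\theta)$. Let $W_0=W\cap(-q,q)^{\mathcal K}$. For $\theta\in W_0$ we have $|s(\theta)|<1$, and $S_{s(\theta)}(x)$ is the median of $\mathbf J_i(x)$ for every $x$. Near this median, $\mathbf J_i(x)$ has a density bounded below. So $\theta$ defines a competent $K$-regular population with truth $S_{s(\theta)}$.

Suppose now that an extended rule tracks the truth in all these populations. Suppose also, for a contradiction, that in each of them, for all large $n$, no individual of any type $t_k^\pm$ can gain more than $\kappa/n$. As there are only finitely many such types, refuting this proves the theorem.

\step{Step 5: the influence of a report} For a continuous function $h$ on $\cJ$, let $\Phi_n(h,\theta)$ be the expected value of $h$ at the outcome. It is a polynomial in $\theta$, and
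\[
\frac{\partial\Phi_n}{\partial\theta_k}(h,\theta)=\sum_{i=1}^n\Big(E\big[h\mid i\text{ reports }t_k^+\big]-E\big[h\mid i\text{ reports }t_k^-\big]\Big).
\]
Since $t_k^+$ and $t_k^-$ can imitate each other, each $\theta\in W_0$ satisfies, for all large $n$ and all $k$,
\begin{equation}\label{ic}
\frac{\partial\Phi_n}{\partial\theta_k}(L_k^+,\theta)\leq\kappa,\qquad
\frac{\partial\Phi_n}{\partial\theta_k}(L_k^-,\theta)\geq-\kappa .
\end{equation}
For each $n_0$, the set of $\theta$ at which (\ref{ic}) holds for all $k$ and all $n\geq n_0$ is closed in $W_0$. By Baire's theorem, one of these sets contains a non-empty open subset of $W_0$. Let $p$ be a smooth probability density on $W$ with compact support in that subset. Suppressing $n$ from the notation, define
\[
D_k(h)=\int_Wp(\theta)\,\frac{\partial\Phi_n}{\partial\theta_k}(h,\theta)\,d\theta .
\]
Each $D_k$ is linear in $h$ and vanishes on constants.

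For any direction $e\in W$, integration by parts, truth-tracking and dominated convergence give
\begin{equation}\label{parts}
\sum_ke_kD_k(h)=-\int_W\partial_ep(\theta)\,\Phi_n(h,\theta)\,d\theta\ \longrightarrow\ -\int_W\partial_ep(\theta)\,h(S_{s(\theta)})\,d\theta .
\end{equation}
For each $x$, pick one index $k_x$ with $x(k_x)=x$, and write $D_x=D_{k_x}$. If $x(k)=x$, the difference of the unit vectors for $k$ and $k_x$ lies in $W$ and leaves $s(\theta)$ unchanged. The limit in (\ref{parts}) is then zero, so
\begin{equation}\label{same}
D_k(h)-D_{x(k)}(h)\to0 .
\end{equation}
The vector with entry $\omega_x/4$ at each $k_x$ and zeros elsewhere also lies in $W$, and raises $s(\theta)$ at unit speed. Tests are smooth along the curve, so for each test $h$,
\begin{equation}\label{move}
\sum_x\omega_xD_x(h)\ \longrightarrow\ 4\int_Wp(\theta)\,\frac{d}{ds}h(S_s)\Big|_{s=s(\theta)}\,d\theta .
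\end{equation}
In absolute value, this limit is at most $C$ for every test. It is at least $4c_0$ for the test $\varphi_{y_0}$. Neither bound depends on $p$.

\step{Step 6: the influence is bounded} Let $N_n$ be the maximum of $|D_x(h)|$ over all variables $x$ and all tests $h$. Integrating (\ref{ic}) against $p$, and using (\ref{loss}) and (\ref{same}), we obtain
\[
|D_{x(k)}(\Gamma_k)|\leq\kappa+mN_n/K+o(1).
\]
By Step 3, it follows that
\begin{equation}\label{cross}
|D_x(h)|\leq C(\kappa+N_n/K)+o(1)\qquad\text{if $h$ is a test for some }y\neq x .
\end{equation}
If $h$ is a test for $x$ itself, (\ref{move}) gives $|D_x(h)|\leq C+\sum_{z\neq x}|D_z(h)|+o(1)$, and (\ref{cross}) applies to every term of the sum. Since $\kappa\leq1$, we conclude that $N_n\leq C_1(1+N_n/K)+o(1)$ for a constant $C_1$. If $K\geq2C_1$, then $N_n\leq2C_1+o(1)$.

\step{Step 7: the contradiction} By (\ref{cross}), $|D_x(\varphi_y)|\leq C(\kappa+1/K)+o(1)$ whenever $y\neq x$. Every outcome is consistent, so the additive relation gives
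\[
D_x(\varphi_x)=-\sum_{y\neq x}D_x(\varphi_y).
\]
The same bound therefore holds for $y=x$, with a larger constant. Applying (\ref{move}) to $\varphi_{y_0}$ now yields $4c_0\leq C(\kappa+1/K)$. This is false if $K$ is large and $\kappa$ is small.\done

\head{Proof of Theorem 4} By Theorem 2, (i) implies (ii) and (iii). Every rule is an extended rule that ignores reported losses, so (iii) implies (iv). By Theorem 3, (iv) implies (i).

Finally, assume (ii). At a profile where the rule is not manipulable, no misreport lowers an individual's expected loss on any variable, since each $\ell_x$ is increasing. At other profiles the gain is bounded by a constant $C$. An individual whose type has probability $p_0>0$ can therefore gain at most $C\,P(\text{manipulable})/p_0=o(1/n)$. By Theorem 3, the problem is non-additive.\done

\end{document}
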